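# CAN AN EMPIRICAL NULL REPLACE THE ASSUMPTION OF INDEPENDENCE?

Claude

*Autonomous unpublished manuscript*

Dependence among microarrays changes the variance of the null $z$-values by an unknown factor, and correlation among genes distorts the histogram from which that factor would be estimated. We study one jointly normal vector of $m$ $z$-values with a common unknown variance, arbitrary means and an arbitrary correlation matrix. The main theorem says that its histogram is unlikely to fit closely a centered normal curve that is too narrow. This gives an upper confidence bound for the null variance, valid throughout the model.

The bound is consistent as $m\to\infty$ if the nonnull proportion and the root mean square correlation tend to zero. At confidence $1-\delta$, with $\delta\le0.1$, both conditions are necessary in the minimax sense, and the best accuracy on independent null data is a power of $1/m$ whose exponent has exact order $\delta^2$.

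The bound yields finite-sample control of the false discovery proportion with no independence assumption on genes or arrays. Under sparsity and a slightly stronger condition on the correlation, the procedure has the limiting power of the oracle Benjamini–Hochberg rule. For normal data with unit variances, the bound also yields an order-free test of column independence whose level is unaffected by row correlation or unobserved mean effects. The constants are explicit but far too large for data analysis.

**1. Introduction.** We observe a single vector

$$z\sim\mathcal N_m(\mu,\tau^2\Sigma),\qquad \Sigma_{ii}=1,\tag{1.1}$$

and want an upper confidence bound for $\tau>0$. Nothing is known about $\mu$ or about the correlation matrix $\Sigma$, which may be singular. Gene $i$ is *null* if $\mu_i=0$. The bound must be valid for all parameter values, and should be close to $\tau$ when most genes are null and the correlations are small on average.

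The problem comes from Efron (2009). Let $X\sim\mathcal N_{m,n}(\Theta,\Sigma\otimes\Delta)$ hold the expression levels of $m$ genes on $n$ arrays, and let $w$ be a contrast of unit length. Then $z=Xw$ follows (1.1) with $\mu=\Theta w$ and $\tau^2=w'\Delta w$. Independent arrays of unit variance give $\tau=1$, while dependent arrays can give almost any value.

In Efron's cardiovascular example the estimate of $\tau$ was 1.48. He showed how hard it is to attribute such an excess to column dependence, since row correlation and unobserved covariates can also produce it. His advice was to fit an *empirical null* to the histogram of the $z_i$ and so do without independence, accepting some extra variability.

Can that advice be justified without other assumptions on the dependence? The danger is a fitted null that is too narrow. Suppose $z_i=\pm\sqrt\rho\,g+\sqrt{1-\rho}\,\xi_i$, with alternating signs and independent standard normals $g,\xi_i$. Whenever $g$ is small, the histogram is nearly $\mathcal N(0,1-\rho)$. Moreover, the means $\mu_i$ can be arranged to cancel the departures from normal shape that correlation would otherwise leave. Section 2 shows that a close normal fit is nevertheless a certificate that the fitted width is not much too small.

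The closest earlier work estimates the null distribution under independence or weak dependence [Jin and Cai (2007), Cai and Jin (2010), Kotekal and Gao (2024)]. Roquain and Verzelen (2022) determine, for independent observations, when an empirical null can match the oracle false discovery rate procedure. For correlated $z$-values, Efron (2007, 2010), Schwartzman (2010) and Azriel and Schwartzman (2015) describe the random shape of the histogram. Sun and Stephens (2018) stress that a histogram widened by correlation is not normal in shape. Theorem 1 is a finite-sample statement in that spirit, for narrowing rather than widening and uniform over the means. We know of no earlier consistent bound for $\tau$ that is valid throughout (1.1).

Work on the matrix problem itself has used structural assumptions or approximations [Muralidharan (2010), Allen and Tibshirani (2012), Chen and Liu (2018)]. Hoff (2016) showed that tests invariant under all nonsingular transformations of the rows are powerless when $m\ge n$.

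Section 2 states the bound and the limits on its accuracy. Section 3 applies it to gene discovery and to testing column independence. The main proof is in Section 4, and Section 5 constructs the two examples that give the lower bounds. Section 6 contains remarks, including the limitations of the results.

**2. A bound for the null variance.** Write $\Psi(t)=\Pr\{|\mathcal N(0,1)|>t\}$. We measure the fit of a candidate null $\mathcal N(0,v)$ by the Kolmogorov distance

$$\eta(v)=\sup_{t\ge0}\Big|\frac{\#\{i:|z_i|>t\}}m-\Psi(t/\sqrt v)\Big|.\tag{2.1}$$

THEOREM 1. *Let $0<\delta<1$ and $k=\lceil(1201/\delta)^2\rceil$. For every $m,\mu,\tau,\Sigma$ in (1.1), with probability at least $1-\delta$,*

$$v\ge\tau^2\big[1-k\,\eta(v)^{1/(50k)}\big]\qquad\text{for all }v>0.\tag{2.2}$$

Because (2.2) holds for all $v$ at once, it covers every method of fitting a centered normal null.

Call a statistic $\bar\tau$ an *honest bound* if $\Pr\{\bar\tau\ge\tau\}\ge1-\delta$ throughout (1.1). Theorem 1 says that

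$$\bar\tau^2=\inf_{v>0}\frac{v}{[1-k\,\eta(v)^{1/(50k)}]_+}\tag{2.3}$$

defines an honest bound. It is infinite when no normal curve fits well.

The accuracy of (2.3) depends on the proportion $\varepsilon$ of nonnull genes and on Efron's effective sample size

$$\tilde m=m^2\Big/\sum_{i,i'}\Sigma_{ii'}^2=\frac m{1+(m-1)\alpha^2},$$

where $\alpha$ is the root mean square correlation between distinct genes. Let $\eta^*$ be the distance (2.1) at $v=\tau^2$, computed from $z-\mu$. Then

$$\eta(\tau^2)\le\varepsilon+\eta^*,\qquad E\eta^*\le2\tilde m^{-1/3}.\tag{2.4}$$

To see the second inequality, note that the indicators in (2.1) are even functions. By Mehler's formula, two of them have covariance at most $\Sigma_{ii'}^2/4$, so their average has variance at most $1/(4\tilde m)$. A grid of $N-1$ quantiles gives $E\eta^*\le1/N+[(N-1)/(4\tilde m)]^{1/2}$. Take $N=\lceil\tilde m^{1/3}\rceil$.

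Could another honest bound do much better? Define the *minimax excess* $\mathcal E=\mathcal E_\delta(m,\varepsilon,M)$ as the infimum of those $\gamma>0$ for which some honest bound satisfies

$$\Pr\{\bar\tau^2\le(1+\gamma)\tau^2\}>1/2$$

whenever the nonnull proportion is at most $\varepsilon$ and $\tilde m\ge M$. Honesty is still required throughout (1.1).

THEOREM 2. *Let $0<\delta\le0.1$, $0\le\varepsilon\le1$ and $1\le M\le m$. There are an absolute constant $c>0$ and a constant $c_\delta>0$, depending only on $\delta$, such that*

$$\mathcal E\ge\max\{c\,\varepsilon,\;c_\delta M^{-25\delta^2}\}.\tag{2.5}$$

*With $k$ as in Theorem 1,*

$$\mathcal E\le2k\,(\varepsilon+6M^{-1/3})^{1/(50k)}\tag{2.6}$$

*whenever the right side is at most 1.*

Inequality (2.6) follows from (2.4) and Markov's inequality on taking $v=\tau^2$ in (2.3). The bound (2.3) uses neither $\varepsilon$ nor $M$. Inequality (2.5) is proved in Section 5.

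COROLLARY. *Fix $\delta\le0.1$. Then $\mathcal E\to0$ if and only if $\varepsilon\to0$ and $M\to\infty$. For $\varepsilon=0$ and all sufficiently large $M$,*

$$c_\delta M^{-25\delta^2}\le\mathcal E\le C_\delta M^{-c'\delta^2},\tag{2.7}$$

*where $c'>0$ is an absolute constant.*

Two features of this result have no counterpart under independence. First, the confidence level enters the exponent. At 95% confidence, the construction in Section 5 shows that no honest bound has excess of smaller order than $m^{-1/32}$, even on independent null data. Second, sparsity is necessary. When independence is assumed, $\tau$ can be estimated consistently with any fixed $\varepsilon<1/2$ [Kotekal and Gao (2024)].

**3. Inference without independence.** With $\bar\tau$ from (2.3), set $\bar p_i=\Psi(|z_i|/\bar\tau)$. With probability at least $1-\delta$, all of these are at least as large as the true $p$-values $p_i=\Psi(|z_i|/\tau)$.

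Row correlation must still be allowed for in using them. Even with $\tau$ known, the Benjamini–Hochberg (1995) rule can exceed its nominal false discovery rate for correlated two-sided tests [Dobriban (2026), Lei (2026)]. We use the e-value version of the rule due to Wang and Ramdas (2022). Let

$$f(p)=\frac2{p\,[2+\log(1/p)]^2},$$

a decreasing probability density on $(0,1]$. Given $0<q<1$, report the $\hat r$ genes with the smallest $\bar p_i$, where

$$\hat r=\max\{r:\ r f(\bar p_{(r)})\ge m/(q\delta)\},\tag{3.1}$$

and $\hat r=0$ if there is no such $r$. The false discovery proportion, FDP, is the proportion of reported genes that are null, taken as zero if none are reported. By *power* we mean the expected proportion of nonnull genes that are reported.

THEOREM 3. *(a) For every $m,\mu,\tau,\Sigma$ in (1.1), rule (3.1) has $\Pr\{\mathrm{FDP}>q\}\le2\delta$.*

*(b) Fix $q$ and $\delta$, and consider a sequence of models (1.1) with*

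$$0<\varepsilon\to0,\qquad \tilde m\big/[\log(1/\varepsilon)]^{75k}\to\infty.\tag{3.2}$$

*Up to an additive $o(1)$, the power of (3.1) is at least that of the level $q$ Benjamini–Hochberg rule applied, with $\tau$ known, to independent observations $\mathcal N(\mu_i,\tau^2)$.*

Part (a) covers every pair $(\Sigma,\Delta)$ in the matrix model of Section 1 with $\tau>0$. Part (b) places no restriction on the sizes of the nonzero means. Its second condition holds, for example, if $\tilde m$ grows like any positive power of $m$.

PROOF. By Markov's inequality, the sum of $f(p_i)$ over null genes is at most $m/\delta$ with probability at least $1-\delta$. Every reported gene has $f(\bar p_i)\ge m/(q\delta\hat r)$. If also $\bar\tau\ge\tau$, then $f(\bar p_i)\le f(p_i)$, so at most $q\hat r$ reported genes are null. This proves (a).

For (b), scale so that $\tau=1$. Put $t_0=\sqrt{2\log(1/\varepsilon)}$, and let $\Pi$ be the average of $\Pr\{|z_i|\ge t_0\}$ over nonnull genes. It does not depend on $\Sigma$. Since $|z_i|$ has density below 1, moving the threshold by $\zeta$ changes $\Pi$ by at most $\zeta$.

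Fix a small $\zeta>0$. By (2.4) and (3.2), $\bar\tau\le1+o_P(1/t_0)$. With probability tending to one, every gene with $|z_i|\ge t_0+\zeta$ therefore has

$$\bar p_i\le\Psi(t_0+\zeta/2)\le p_*:=\varepsilon e^{-\zeta t_0/2}.$$

Since $\varepsilon f(p_*)\to\infty$, rule (3.1) reports all these genes if there are at least $\zeta\varepsilon m$ of them. Its power is thus at least $\Pi-2\zeta-o(1)$.

Now take independent observations and $\zeta<(1-q)/2$. If the Benjamini–Hochberg rule makes $r>\varepsilon m/\zeta$ rejections, at least $(1+q)r/2$ null $p$-values are at most $qr/m$. Their number is binomial with mean at most $qr$, so this has probability at most $e^{-c_qr}$ for some $c_q>0$. If instead the rule makes at most $\varepsilon m/\zeta$ rejections, each has $p_i\le\varepsilon/\zeta$, and hence $|z_i|\ge t_0-o(1)$. Its power is therefore at most

$$\Pi+\sum_{r>1/\zeta}e^{-c_qr}+o(1).$$

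Let $\zeta\to0$. $\square$

The role of the threshold $t_0$ in sparse multiple testing under independence is developed by Abraham, Castillo and Roquain (2024).

Theorem 1 also gives a test of whether the arrays are independent. Efron (2009) raised four objections to the tests he considered: some test identical distribution along with independence, some depend on the order of the columns, some are miscalibrated by row correlation, and some respond to unobserved covariates. Looking for contrasts that are too *narrow* avoids all four.

For each pair of columns $j<l$ and each sign, form $z=(\mathbf x_j\pm\mathbf x_l)/\sqrt2$. Compute (2.3) with $\delta/[n(n-1)]$ in place of $\delta$, and reject independence if any of these bounds is less than 1.

THEOREM 4. *(a) Suppose the columns of $X$ are independent normal vectors whose entries have variance 1. Each column may have its own arbitrary mean vector and correlation matrix. Then the test rejects with probability at most $\delta$.*

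*(b) Let $X\sim\mathcal N_{m,n}(\Theta,\Sigma\otimes\Delta)$, where $n$ and the nonsingular correlation matrix $\Delta\ne I$ are fixed and $\Sigma_{ii}=1$. If $\tilde m\to\infty$ and the proportion of nonzero rows of $\Theta$ tends to zero, the test rejects with probability tending to one.*

PROOF. In (a), each of the $n(n-1)$ contrasts follows (1.1) with $\tau=1$, so Theorem 1 and a union bound apply. In (b), some contrast has $\tau^2=1-|\Delta_{jl}|<1$. For that contrast, (2.4) gives $\bar\tau^2\le\tau^2+o_P(1)$. $\square$

**4. Means and loadings.** The proof of Theorem 1 rests on two observations. The moments of the histogram are polynomials in the noise. If they nearly satisfy the relations of a normal distribution with appreciable probability, they must nearly satisfy them in mean square. Those relations then give the squared means, viewed across genes, the same low-order moment structure as the excess variance of the histogram, viewed across repeated experiments. Squares are nonnegative, so the excess variance is rarely negative.

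The first observation is the inequality of Carbery and Wright (2001). Remark 6.1 gives the source of the explicit constant. We write $\|P\|=(EP^2)^{1/2}$.

LEMMA 1. *Let $P$ be a polynomial of degree at most $d$ in a normal vector, and let $t>0$. If $\Pr\{|P|\le t\}\ge\beta>0$, then $\|P\|\le(8d/\beta)^d\,t$.*

In particular, a quadratic polynomial $W$ with standard deviation $\sigma>0$ has

$$\Pr\{|W|\le t\}\le16\sqrt{t/\sigma}.\tag{4.1}$$

Take $\tau=1$ for the rest of this section, and let a long bar denote an average over genes. Let $H_j$ be the Hermite polynomials, defined by $e^{sx-s^2/2}=\sum H_j(x)s^j/j!$. Put

$$Y=\overline{z^2}-1,\qquad P_j=\overline{H_{2j}(z)}-(2j-1)!!\,Y^j.\tag{4.2}$$

The mean of $H_{2j}$ under $\mathcal N(0,v)$ is $(2j-1)!!(v-1)^j$. So $P_j$ would vanish if the histogram were exactly a centered normal distribution of any variance.

LEMMA 2. *Let $k\ge5$ be an integer and $0<\theta\le1/(2k)$. Suppose $\overline{\mu^2}\le k$ and $\|P_j\|\le\theta^{5k}$ for $j=1,\dots,k$. Then*

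$$\Pr\{Y<-k\sqrt\theta\}\le600/\sqrt k.$$

PROOF. *Step 1: The large factors.* Write $z_i=\mu_i+a_i'g$, where $g$ is standard normal and the loadings $a_i$ are unit vectors. After a rotation, $\overline{aa'}$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$ summing to 1.

Write the $l$th coordinate of $\overline{\mu a}$ as $\lambda_lh_l$, with $h_l=0$ if $\lambda_l=0$. Bessel's inequality gives $\sum\lambda_lh_l^2\le\overline{\mu^2}$, and

$$Y=\overline{\mu^2}+\sum_l\lambda_l(2h_lg_l+g_l^2-1).$$

Let $r\le1/\theta$ be the number of eigenvalues $\lambda_l\ge\theta$, and let $Y_2$ be the part of the sum with $l>r$. It has mean zero and variance at most $\theta(4k+2)$, so

$$\Pr\{Y_2<-k\sqrt\theta\}\le2/\sqrt k.\tag{4.3}$$

Put $h=(h_1,\dots,h_r)'$ and $x=(g_1,\dots,g_r)'+h$. Then $|h|^2\le k/\theta$, the vector $x$ is independent of $Y_2$, and

$$Y=y_0+Q(x)+Y_2,\qquad Q(x)=\sum_{l\le r}\lambda_lx_l^2,\qquad y_0=\overline{\mu^2}-\sum_{l\le r}\lambda_l(h_l^2+1).$$

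If $y_0\ge0$, then (4.3) finishes the proof. Otherwise $r\ge1$ and $-1\le y_0<0$.

Let $G\sim\mathcal N_r(0,\operatorname{diag}(\lambda_1,\dots,\lambda_r))$ and $W=y_0+|G|^2$. Bessel's inequality gives $EW\ge0$. By Anderson's (1955) theorem, shifting a centered normal vector cannot increase the probability of a symmetric convex set. Hence

$$\Pr\{y_0+Q(x)<0\}\le\Pr\{W<0\}.\tag{4.4}$$

*Step 2: An identity for the squared means.* Let $b_i$ consist of the first $r$ coordinates of $a_i$, and put $\nu_i=\mu_i-b_i'h$. We claim that

$$\Big|\,\overline{\nu^2|b|^{2j-2}}-E\{W|G|^{2j-2}\}\Big|\le2\theta^{3k},\qquad j=1,\dots,k.\tag{4.5}$$

Consider the polynomial $\tilde P_j(x)=E\{P_j\mid x\}$, which has $\|\tilde P_j\|\le\theta^{5k}$. We have

$$E\{e^{sz_i-s^2/2}\mid x\}=e^{sb_i'x}\,e^{s\nu_i-s^2|b_i|^2/2},\qquad (2j-1)!!\,Q(x)^j=E_G(G'x)^{2j}.$$

Since $EY_2=0$, the homogeneous parts of $\tilde P_j$ of degrees $2j$ and $2j-2$ in $x$ are

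$$\overline{(b'x)^{2j}}-E_G(G'x)^{2j}$$

and

$$\binom{2j}2\Big[\,\overline{(\nu^2-|b|^2)(b'x)^{2j-2}}-y_0E_G(G'x)^{2j-2}\Big].$$

Let $\mathcal L$ be the Laplacian in $x$, so that $\mathcal L^j(b'x)^{2j}=(2j)!\,|b|^{2j}$. It follows that

$$\begin{aligned}\mathcal L^j\tilde P_j&=(2j)!\,\Big[\,\overline{|b|^{2j}}-E|G|^{2j}\Big],\\ \mathcal L^{j-1}\tilde P_j(0)&=\tfrac12(2j)!\,\Big[\,\overline{(\nu^2-|b|^2)|b|^{2j-2}}-y_0E|G|^{2j-2}\Big].\end{aligned}\tag{4.6}$$

Now expand in Hermite polynomials of $x-h$. On polynomials of degree at most $2k$, each partial derivative has operator norm at most $\sqrt{2k}$, so $\mathcal L$ has norm at most $2kr\le\theta^{-2}$. For a quadratic polynomial $P$, the Cauchy–Schwarz inequality in the same basis gives

$$|P(0)|\le[1+(|h|^4+r)/2]^{1/2}\|P\|\le\theta^{-2}\|P\|.$$

Each bracket in (4.6) is therefore at most $\theta^{-2j}\theta^{5k}\le\theta^{3k}$ in absolute value. Adding the brackets gives (4.5).

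*Step 3: A test polynomial.* Let $d$ be the largest odd integer with $2d-1\le k$, so that $d\ge k/5$. Let $\sigma\ge\theta$ be the standard deviation of $W$. If $EW\ge d\sigma$, Chebyshev's inequality gives $\Pr\{W<0\}\le d^{-2}$, which suffices.

Assume then that $0\le EW<d\sigma$. Gaussian hypercontractivity bounds the $L^p$ norm of a quadratic polynomial by $p-1$ times its $L^2$ norm for $p\ge2$ [Janson (1997), Chapter 5]. Thus

$$(EW^{2d})^{1/(2d)}\le3d\sigma.\tag{4.7}$$

Set $B=24d\sigma$ and $u=B/d^2\ge\theta^2$, and define

$$R(y)=\prod_{l=1}^{(d-1)/2}\Big(1-\frac y{y_l}\Big),\qquad y_l=B\sin^2\frac{l\pi}d,\qquad S(y)=\frac yuR(y)^4.$$

Then $R(B\sin^2\phi)=\sin(d\phi)/(d\sin\phi)$. Also $y_l\ge4u$ and $\prod y_l^{-1}=(4/B)^{(d-1)/2}/d$.

The polynomial $t\mapsto R(y_0+t)^4/u$ has degree $2d-2\le k-1$. The absolute values of its coefficients sum to at most

$$u^{-1}\prod_l(1+2/y_l)^4\le\theta^{-(4d-2)}\le\theta^{-2k}.$$

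Applying (4.5) term by term gives

$$ES(W)\ge u^{-1}\,\overline{\nu^2R(y_0+|b|^2)^4}-2\theta^k\ge-2\theta^k.\tag{4.8}$$

On the other hand, the product and trigonometric formulas for $R$ show that

$$S(y)\le\begin{cases}-1,&y\le-u,\\ 0,&-u<y\le0,\\ \min(1,u/y),&0<y\le B,\\ (4y/B)^{2d},&y>B.\end{cases}$$

By (4.1), the third range contributes at most

$$\int_0^1\Pr\{0<W<u/t\}\,dt\le32\sqrt{u/\sigma}$$

to $ES(W)$. By (4.7), the fourth contributes at most $4^{-d}$. Combining these with (4.8), and using (4.1) again for $-u<W<0$, we obtain

$$\Pr\{W<0\}\le48\sqrt{24/d}+4^{-d}+2\theta^k\le540/\sqrt k.$$

Together with (4.3) and (4.4), this proves the lemma. $\square$

It remains to pass from Kolmogorov distance to moments. Some care is needed, since a few means may be enormous and the quality of the fit is itself random.

PROOF OF THEOREM 1. Call $v\in(0,1)$ *deceptive* if $\eta(v)<[(1-v)/k]^{50k}$. Inequality (2.2) fails exactly on the event $A$ that a deceptive $v$ exists. We show that $\Pr(A)\le1201/\sqrt k$, and may assume $\Pr(A)\ge8/k$. Throughout, $k>10^6$.

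Since $\eta$ is continuous, on $A$ we can let $\hat v=1-\hat\gamma$ be the first deceptive rational in a fixed enumeration. Let $\gamma\in(0,1)$ be a conditional median of $\hat\gamma$ given $A$. The events

$$A_-=A\cap\{\hat\gamma\le\gamma\},\qquad A_+=A\cap\{\hat\gamma\ge\gamma\}$$

each have probability at least $\Pr(A)/2$. On $A_-$ we have $\eta(\hat v)\le\eta_0:=(\gamma/k)^{50k}$.

Let $\Omega$ be the event $m^{-1}\sum e^{(z_i-\mu_i)^2/4}\le k$. By Markov's inequality, its complement has probability at most $\sqrt2/k$. Hence $\Pr(A_-\cap\Omega)>1/k$.

Any one outcome in $A_-\cap\Omega$ establishes the nonrandom inequality

$$\#\{i:|\mu_i|>2t\}\le m(\eta_0+2ke^{-t^2/4}),\qquad t\ge0.$$

Delete the $\lfloor2\eta_0m\rfloor$ genes with the largest $|\mu_i|$. From now on, bars and the quantities (4.2) refer to the remaining genes, a nonrandom set of size at least $m/2$.

The displayed count is either at most $2\eta_0m$ or at most $4kme^{-t^2/4}$. So the proportion of remaining genes with $|\mu_i|>2t$ is at most $8ke^{-t^2/4}$. Integration gives

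$$\overline{\mu^2}\le16[1+\log(8k)]\le k.$$

On $\Omega$, the proportion with $|z_i|>3t$ is at most $10ke^{-t^2/4}$. Therefore

$$\overline{z^{4j}}\le10k\,36^{2j}(2j)!\le k^{6j},\qquad j=1,\dots,k.$$

The same bound holds for the $4j$th moment of $\mathcal N(0,\hat v)$.

After the deletion, the Kolmogorov distance at $\hat v$ is at most $\eta'=\eta(\hat v)+2\eta_0$. The empirical and fitted probabilities that $z^{2j}$ exceeds $t$ thus differ by at most $\min(\eta',k^{6j}/t^2)$. Integrating in $t$ gives, on $A\cap\Omega$,

$$\big|\,\overline{z^{2j}}-(2j-1)!!\,\hat v^j\big|\le2k^{3j}\sqrt{\eta'},\qquad j=1,\dots,k.\tag{4.9}$$

On $A_+\cap\Omega$ we have $\eta'\le3(\hat\gamma/k)^{50k}$. Taking $j=1$ in (4.9) gives $|Y+\hat\gamma|<\hat\gamma/2$, so

$$Y<-\gamma/2\quad\text{on }A_+\cap\Omega.\tag{4.10}$$

On $A_-\cap\Omega$, the right side of (4.9) is at most $4k^{3k}\sqrt{\eta_0}$, and $|Y|\le2$. Both the sum of the absolute coefficients of $H_{2j}$ and the Lipschitz constant of $(2j-1)!!\,y^j$ on $[-2,2]$ are at most $k^{3k}$. Hence $|P_j|\le8k^{6k}\sqrt{\eta_0}$ on this event. Lemma 1, with $d=2k$ and $\beta=1/k$, gives

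$$\|P_j\|\le(16k^2)^{2k}\cdot8k^{6k}\sqrt{\eta_0}\le k^{12k}(\gamma/k)^{25k}\le\Big(\frac\gamma{2k}\Big)^{10k}.$$

Lemma 2 now applies to the remaining genes with $\theta=[\gamma/(2k)]^2$, giving $\Pr\{Y<-\gamma/2\}\le600/\sqrt k$. By (4.10),

$$\Pr(A)\le2\Pr(A_+)\le\frac{1200}{\sqrt k}+\frac{2\sqrt2}k\le\frac{1201}{\sqrt k}\le\delta.\qquad\square$$

**5. Two counterfeits.** Both parts of (2.5) come from one-factor models,

$$z_i=\mu_i+b_ig+\sqrt{1-b_i^2}\,\xi_i.\tag{5.1}$$

Here $g$ and the $\xi_i$ are independent standard normals, and the pairs $(\mu_i,b_i)$ are drawn independently from a prior, independently of the noise. Given the pairs, (5.1) is a case of (1.1) with $\tau=1$. Every honest bound therefore has

$$\Pr\{\bar\tau<1\}\le\delta.\tag{5.2}$$

Given $g$ instead, the $z_i$ are i.i.d. We choose the prior so that, for a range of $g$, they resemble independent data with a smaller null variance.

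*The first counterfeit: pure noise.* Moment matching by Gaussian quadrature is a familiar device for normal mixtures; see Wu and Yang (2020). What matters here is that a rule with an even number of nodes avoids zero.

Let $N$ be the largest even integer not exceeding $0.04/\delta^2$. Then $1/(2N)\le25\delta^2$, and

$$\Pr\{g^2\le1/N\}\ge0.6/\sqrt N\ge3\delta.\tag{5.3}$$

Let $V$ have the $N$-point Gauss–Hermite distribution. It is supported on the zeros of $H_N$ and matches the standard normal moments through order $2N-1$. Since $H_N(x)/H_N(0)=1-Nx^2/2+\cdots$, the inverse squares of the positive zeros sum to $N/2$. Hence $V^2\ge2/N$.

For small $\omega>0$, take

$$b=\sqrt\omega\,V,\qquad \mu\mid b\sim\mathcal N(0,\ b^2-2\omega/N).$$

Given $g$, each $z_i$ is distributed as $\sqrt\omega\,gV$ plus an independent $\mathcal N(0,v_0)$ variable, where $v_0=1-2\omega/N$. We compare this law with $\mathcal N(0,v_g)$, where $v_g=v_0+\omega g^2$. On the event in (5.3), $v_g\le1-\omega/N$.

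Rescale both laws by $\sqrt{v_0}$ and put $t^2=\omega g^2/v_0\le\omega$. The second density is then at least $1/\sqrt2$ times the standard normal density. Expanding in Hermite polynomials, the chi-squared divergence of the first law from the second is at most

$$\sqrt2\sum_{j\ge2N}\frac{t^{2j}(EV^j-E\xi_1^j)^2}{j!}\le C_N\,\omega^{2N}.$$

Here we used the boundedness of $V$, the inequality $(E\xi_1^j)^2\le j!$, and $\omega\le1/2$.

Generate $m'=\min(m,\lceil2M\rceil)$ such coordinates, and copy them in blocks of nearly equal size to fill $m$ positions. This preserves (5.2). Copying $m'$ independent coordinates in the same way gives $\tilde m\ge M$.

Choose $\omega=c_NM^{-1/(2N)}$, with $c_N$ small enough that $|b|\le1$ and the two product laws are within total variation distance $(C_Nm'\omega^{2N})^{1/2}\le1/6$. By (5.2) and (5.3), some $g$ with $g^2\le1/N$ has $\Pr\{\bar\tau<1\mid g\}\le1/3$. Under the copied normal model, with $\mu=0$ and $\tau^2=v_g$, it follows that $\Pr\{\bar\tau<1\}\le1/2$. Since $(1+\omega/N)v_g<1$,

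$$\mathcal E\ge\omega/N\ge c_\delta M^{-25\delta^2}.\tag{5.4}$$

For $\delta=0.05$ we have $N=16$, which gives the exponent $1/32$ quoted in Section 2.

*The second counterfeit: a two-groups model.* Once a positive proportion of nonnull genes is allowed, the imitation can be exact.

LEMMA 3. *There is an absolute constant $c_0>0$ with the following property. For $0<\varepsilon\le1$ and $\gamma=c_0\varepsilon$, the prior in (5.1) can be chosen so that, for every $|g|\le1$, the conditional law of $z_i$ is*

$$[(1-\varepsilon)F^0+\varepsilon F_g]*\mathcal N(0,1-\gamma),\tag{5.5}$$

*where $F^0$ is the point mass at zero and $F_g$ is a probability distribution.*

PROOF. We perturb a heavy-tailed density in the Fourier domain, as in the lower bounds of Cai and Jin (2010). Below, $c$ and $C$ denote positive absolute constants, and $\gamma\le1/8$.

Two elementary facts will be used. First, suppose $\varphi$ is twice continuously differentiable, $\varphi(-s)$ is the complex conjugate of $\varphi(s)$, and $\|\varphi\|_*=\int(|\varphi|+|\varphi''|)$ is finite. Then $\varphi$ is the Fourier transform of a real function bounded in absolute value by $\|\varphi\|_*/(1+x^2)$. Second, the convolution of a standard Cauchy law with $\mathcal N(a,v)$ has density at least $c/(1+x^2)$, uniformly for $|a|\le1$ and $0\le v\le1$.

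For $j\ge1$, put $N_j=10j$ and $b_{jl}=1/2+l/(2N_j)$ for $l=1,\dots,N_j$. Let $c_{jl}$ be the Lagrange weights that extrapolate from these nodes to zero. They are real, and $\sum_l|c_{jl}|\le(2N_j)^{N_j}$. The divided-difference form of the remainder shows that

$$D_j(u)=1-\sum_lc_{jl}e^{\mathrm ib_{jl}u}$$

satisfies $|D_j(u)|\le|u|^{N_j}e^{|\operatorname{Im}u|}/N_j!$ for complex $u$. By Cauchy's estimates on unit discs, $D_j$ and its first two derivatives are bounded on $[-j,j]$ by $2e(e/5)^{10j}\le2^{-j}$.

Choose even smooth functions $\chi_j$ that sum to 1, are supported on $j-2\le|s|\le j$, and are uniformly bounded together with their first two derivatives. Define

$$\rho(s)=(1-\varepsilon)(1-e^{-\gamma s^2/2}),\qquad \hat\psi_{jl}(s)=c_{jl}\,\chi_j(s)\,\rho(s)\,e^{-(b_{jl}^2-\gamma)s^2/2}.$$

The function $\rho$ and its first two derivatives are bounded by $C\gamma(1+s^2)$. Since $b_{jl}^2-\gamma\ge1/8$,

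$$\sum_{j,l}\|\hat\psi_{jl}\|_*\le C\gamma\sum_jj^4(20j)^{10j}e^{-(j-2)_+^2/16}\le C\gamma.$$

The inverse transforms $\psi_{jl}$ are real, and they integrate to zero because $\rho(0)=0$.

Let $\kappa$ be the density of a standard Cauchy variable plus an independent standard normal. By the two facts above, if $c_0$ is small there are weights $w_{jl}\ge0$, summing to $\varepsilon$, with $w_{jl}\kappa+\psi_{jl}\ge0$. Our prior puts mass $1-\varepsilon$ at $(\mu,b)=(0,0)$. For each $(j,l)$, it puts density $w_{jl}\kappa+\psi_{jl}$ on the line $b=b_{jl}$.

The conditional characteristic function of $z_i$, divided by $e^{-(1-\gamma)s^2/2}$, is then

$$(1-\varepsilon)\;-\;\rho(s)\sum_j\chi_j(s)D_j(sg)\;+\;\sum_{j,l}w_{jl}\,e^{-|s|+\mathrm isb_{jl}g-(1+\gamma-b_{jl}^2)s^2/2}.$$

Let $|g|\le1$. The middle term vanishes at $s=0$ and has norm $\|\cdot\|_*$ at most $C\gamma$. The last term is the transform of a positive function with integral $\varepsilon$ that is at least $c\varepsilon/(1+x^2)$. For small $c_0$, these two terms together are therefore the transform of a positive measure of mass $\varepsilon$. This is (5.5). $\square$

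Apply Lemma 3 with $\varepsilon/4$ in place of $\varepsilon$. Since $\Pr\{|g|\le1\}>0.68$ and $\delta\le0.1$, inequality (5.2) gives some $|g|\le1$ with $\Pr\{\bar\tau<1\mid g\}\le0.15$.

For this $g$, the law of $z$ is a mixture of the laws $\mathcal N_m(\mu',(1-\gamma)I)$, with $\gamma=c_0\varepsilon/4$. By Markov's inequality, $\mu'$ has at most $\varepsilon m$ nonzero entries with probability at least $3/4$. At least one such $\mu'$ therefore has $\Pr\{\bar\tau<1\}\le0.2$. This model has $\tilde m=m\ge M$, and $(1+\gamma)(1-\gamma)<1$. Hence $\mathcal E\ge c_0\varepsilon/4$. With (5.4), this completes the proof of Theorem 2. $\square$

**6. Remarks.** These remarks supply one technical detail and indicate the scope of the results.

REMARK 6.1 (The constant in Lemma 1). For a polynomial $P$ of degree at most $d$ under a log-concave probability law,

$$\Pr\{|P|>(4\lambda)^dt\}\le\Pr\{|P|>t\}^\lambda,\qquad \lambda\ge1,\ t>0.$$

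See Nazarov, Sodin and Volberg (2003) and Fradelizi (2009). Under the hypothesis of Lemma 1, $Z=(|P|/t)^{1/d}/4$ therefore has $\Pr\{Z>\lambda\}\le e^{-\beta\lambda}$ for $\lambda\ge1$. Thus $EZ^{2d}\le1+(2d)!/\beta^{2d}\le(2d/\beta)^{2d}$, which is the lemma.

REMARK 6.2 (Joint normality). Normal marginals are not enough. For $v<1$, the $\mathcal N(0,1)$ density dominates $\sqrt v$ times the $\mathcal N(0,v)$ density. So there is a vector with standard normal marginals that, with probability $\sqrt v$, is exactly an i.i.d. sample from $\mathcal N(0,v)$. Theorem 1 shows that a jointly normal vector cannot behave this way for large $m$.

REMARK 6.3 (The center of the null). The center must be known. With constant correlation $\rho$ and $\tau=1$, the data are conditionally i.i.d. $\mathcal N(\sqrt\rho\,g,1-\rho)$. A bound that is consistent for i.i.d. normal data with every possible center therefore cannot be honest.

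REMARK 6.4 (The variance in Theorem 4). Theorem 4 needs the variance of the entries to be known, and standardizing the observed matrix is not a substitute. If $\lambda$ is the smallest eigenvalue of $\Delta$, the component with covariance $\Sigma\otimes(\Delta-\lambda I)$ can be absorbed into a random mean matrix. With unknown variance and arbitrary means, every alternative would then be a mixture of null distributions.

REMARK 6.5 (No signals). The exponent $\delta^2$ is the price of leaving both $\mu$ and $\Sigma$ unrestricted. Suppose $\mu=0$ is known, and put $K=\overline{z^4}-3(\overline{z^2})^2$. Then

$$EK=-3\operatorname{var}(\overline{z^2})=-6\tau^4/\tilde m.$$

Lemma 1 and Chebyshev's inequality give, for every $\Sigma$ and with probability at least $1-2\delta$,

$$\big|\,\overline{z^2}-\tau^2\big|\le(32/\delta)^2\,[|K|/(3\delta)]^{1/2}.$$

On independent data this interval has width $O_P(m^{-1/4})$ at every fixed confidence level.

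REMARK 6.6 (Limitations). The results describe what is possible in principle. Bound (2.3) is finite only if $\eta(v)<k^{-50k}$ for some $v$, which no existing study could achieve. Theorem 2 shows that very slow convergence is unavoidable, though our constants are far from optimal.

We have assumed exact normality and equal variances, so $z$-values obtained from $t$-statistics would need a further argument. Nothing is claimed about power when $\tilde m$ stays bounded; Efron's example had $\tilde m=17.2$. The lower bounds concern $\tau$ itself and do not apply to every conceivable discovery rule. Finally, (2.5) and (2.6) identify the conditions for consistency, but do not match in their dependence on $\varepsilon$.

## REFERENCES

ABRAHAM, K., CASTILLO, I. and ROQUAIN, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52** 1564–1591.

ALLEN, G. I. and TIBSHIRANI, R. (2012). Inference with transposable data: Modelling the effects of row and column correlations. *J. Roy. Statist. Soc. Ser. B* **74** 721–743.

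ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

AZRIEL, D. and SCHWARTZMAN, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* **110** 1217–1228.

BENJAMINI, Y. and HOCHBERG, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

CAI, T. T. and JIN, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

CHEN, X. and LIU, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* **46** 866–894.

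DOBRIBAN, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

EFRON, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* **102** 93–103.

EFRON, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* **3** 922–942.

EFRON, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* **105** 1042–1055.

FRADELIZI, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* **14** 2068–2090.

HOFF, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* **152** 249–258.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

JIN, J. and CAI, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102** 495–506.

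KOTEKAL, S. and GAO, C. (2024). Optimal estimation of the null distribution in large-scale inference. Preprint.

LEI, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

MURALIDHARAN, O. (2010). Detecting column dependence when rows are correlated and estimating the strength of the row correlation. *Electron. J. Statist.* **4** 1527–1546.

NAZAROV, F., SODIN, M. and VOLBERG, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.* **14** 351–366.

ROQUAIN, E. and VERZELEN, N. (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Ann. Statist.* **50** 1095–1123.

SCHWARTZMAN, A. (2010). Comment on Efron (2010). *J. Amer. Statist. Assoc.* **105** 1059–1063.

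SUN, L. and STEPHENS, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

WANG, R. and RAMDAS, A. (2022). False discovery rate control with e-values. *J. Roy. Statist. Soc. Ser. B* **84** 822–852.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
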